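# Exact worst-case efficiency of mean score imputation for the receiver operating characteristic surface, and its unique correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean score imputation (MSI) corrects verification bias by keeping the verified disease statuses and imputing the others. In the simulations of To Duc, Chiogna and Adimari with correct models, it is always more precise than the doubly robust semiparametric efficient (SPE) estimator of the receiver operating characteristic (ROC) surface. We show that this ordering is not general, and find the exact worst-case variance ratio for every weighting of the verified subjects in the fit of the disease model. With no weights the worst ratio is 4/3. With inverse probability weights it is infinite. If each verified subject is weighted by the probability of *not* being verified, it is 1, and this is the only such weighting up to scale. The resulting estimator respects the range of the ROC surface and has no larger worst-case local bias than full imputation. We also obtain the sharp efficiency bound $1-(1+\sqrt{1-1/M})^{-2}$ for $M\ge2$ multiple imputations under any pattern of data missing at random.

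**Keywords:** verification bias, missing at random, ROC surface analysis, relative efficiency, multiple imputation.

## 1 Introduction

A continuous diagnostic test $T$ is often required to separate three ordered classes, such as benign disease, early cancer and late cancer. At cut points $c_1<c_2$, its accuracy is described by the true class fractions (TCFs)

$$\mathrm{TCF}_1=\Pr(T<c_1\mid \text{class }1),\quad \mathrm{TCF}_2=\Pr(c_1\le T<c_2\mid \text{class }2),\quad \mathrm{TCF}_3=\Pr(T\ge c_2\mid \text{class }3).$$

These trace the ROC surface as the cut points vary, and the volume under the surface (VUS) summarizes them. The true class is often established only for some subjects, selected on the basis of $T$ and of covariates. Ignoring this selection causes verification bias.

For two classes, Alonzo and Pepe [1] gave four corrections: full imputation (FI), mean score imputation (MSI), inverse probability weighting (IPW) and the semiparametric efficient (SPE) estimator. To Duc, Chiogna and Adimari [15] extended them to the ROC surface. Later work has treated nearest-neighbour imputation [16], nonignorable verification [17] and Bayesian estimation [21].

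When the working models are correct, FI is at least as efficient as SPE, and SPE is at least as efficient as IPW [11, 14]. MSI looks like a compromise between FI and SPE. The three methods give a verified subject's residual the weights $0$, $1$ and $1/\pi$ in the order FI, MSI, SPE, where $\pi$ is the verification probability. The tables of [15] agree with this picture. In every experiment with correct models, the Monte Carlo standard deviation of MSI is at least that of FI and below those of SPE and IPW.

In this paper we ask whether this ordering is a theorem and, if not, what must be changed to make it one. We allow arbitrary weights $\omega$ in the fit of the disease model and compute the exact worst-case variance of MSI relative to SPE (Theorem 3.3). The worst case is approached within the logistic models of [15], for each TCF and for the VUS. The main cases are these.

| Weight $\omega$ | $1/\pi$ or $(1-\pi)/\pi$ | $1$ (ordinary MSI) | $1-\pi$ |
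|---|---|---|---|
| Worst-case variance ratio | $\infty$ | $4/3$ | $1$ |

Thus ordinary MSI can be the least efficient of the four methods. The weight $1-\pi$ restores the ordering, and no other weight does (Theorem 3.5). Since MSI is the limit of multiple imputation, we also give a sharp bound for a finite number of imputations and arbitrary missing data patterns (Theorem 3.6).

Several earlier results are close to ours. The asymptotic variance of imputation estimators is known [12, 20], and so is the fact that imputing only the missing responses can be worse than imputing all of them [9]. Chambers, Dorfman and Hall [2] found that a model-based estimator of a finite population distribution function need not beat its design-based competitor, even under the model. Related failures of multiple imputation are studied under the name of uncongeniality [8, 19]. Han and Ding [3] describe the projection geometry of least-squares imputation for means, where FI and MSI coincide and our question does not arise.

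Imputation models have been fitted with weights $1/\pi$ or $(1-\pi)/\pi$ to gain robustness [4, 5, 13]. The weights $1-\pi$ are the overlap weights of Li, Morgan and Zaslavsky [6], who use them to change the target population; here the target is unchanged. We have not found the worst-case formula, the characterization of $1-\pi$ or the multiple imputation bound in the literature.

Section 2 recalls the estimators. Section 3 introduces the weighted estimator and contains the main results. Section 4 gives an exactly solvable illustration, and Section 5 concludes. Two technical proofs are in the appendices.

## 2 Background

### 2.1 Notation and assumptions

We observe $n$ independent, identically distributed subjects. Let $X=(T,A)$, where $A$ is a scalar covariate that may be absent, and let $U=(1,T,A)^\top$. The class indicators are $D=(D_1,D_2,D_3)^\top$, with $\theta_k=\mathbb E D_k$. They are observed when the verification indicator $V$ equals 1. Put

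$$\rho=\mathbb E(D\mid X),\qquad \pi=\mathbb E(V\mid X),\qquad \varepsilon=D-\rho,\qquad C=\operatorname{diag}(\rho)-\rho\rho^\top .$$

A *design* is a distribution satisfying the following assumptions.

- (A1) $V$ and $D$ are independent given $X$.
- (A2) $X$ is bounded, $T$ is continuous and $\mathbb E(UU^\top)$ is nonsingular.
- (A3) $\log(\rho_k/\rho_3)=U^\top\tau_{\rho_k}$ for $k=1,2$.
- (A4) $\operatorname{logit}\pi=U^\top\tau_\pi$.

A *target* $\psi$ is a finite linear combination of class-conditional probabilities $\Pr(X\in B\mid D_k=1)$ and of the VUS

$$\mu=\Pr(T^{(1)}<T^{(2)}<T^{(3)}).$$

Here the $T^{(k)}$ are independent, and $T^{(k)}$ has the law of $T$ in class $k$. In particular, every TCF is a target.

### 2.2 Bias correction for the ROC surface

Let $\hat\rho_i$ and $\hat\pi_i$ be the maximum likelihood fits of (A3) and (A4). Each method of [15] replaces $D_i$ by a vector $\tilde D_i$. For IPW, $\tilde D_i=V_iD_i/\hat\pi_i$. For the other methods,

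$$\tilde D_i=\hat\rho_i+V_iw_i(D_i-\hat\rho_i),\tag{2.1}$$

with $w_i=0$ for FI, $w_i=1$ for MSI and $w_i=1/\hat\pi_i$ for SPE. The estimators of $\Pr(X\in B\mid D_k=1)$ and of $\mu$ are

$$\frac{\sum_i \mathrm I(X_i\in B)\tilde D_{ki}}{\sum_i\tilde D_{ki}}\qquad\text{and}\qquad \frac{\sum \mathrm I(T_i<T_j<T_l)\tilde D_{1i}\tilde D_{2j}\tilde D_{3l}}{\sum\tilde D_{1i}\tilde D_{2j}\tilde D_{3l}},\tag{2.2}$$

where the last two sums run over distinct $i,j,l$.

## 3 Proposal

### 3.1 Weighted mean score imputation

Given positive weights $\hat\omega_i$, fit the disease model by maximizing

$$\sum_{i=1}^nV_i\,\hat\omega_i\sum_{k=1}^3D_{ki}\log\rho_k(X_i;\tau_\rho),$$

and use this fit in (2.1) with $w_i=1$. We call the result $\omega$-MSI. The weights may be estimated, from a correct or an incorrect model, subject to one condition.

- (A5) $\hat\omega_i=\omega(X_i;\hat\eta)$ with $\hat\eta=\eta^*+O_p(n^{-1/2})$. The function $\omega(x;\eta)$ and its first two derivatives in $\eta$ are bounded near $\eta^*$. The limit $\omega=\omega(X;\eta^*)$ is bounded away from zero.

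Ordinary MSI has $\omega=1$. We propose the choice

$$\hat\omega_i=1-\hat\pi_i,$$

and call it WMSI. Each $\tilde D_i$ is a probability vector, equal to $D_i$ for a verified subject. The estimated TCFs are therefore monotone in the cut points and lie in $[0,1]$, which can fail for SPE.

### 3.2 Asymptotic distribution theory

The complete-data influence function of a target has the form $\phi=h(X)^\top D$. For $\psi=\Pr(X\in B\mid D_k=1)$, the only nonzero component of $h$ is $h_k=\{\mathrm I(X\in B)-\psi\}/\theta_k$. For the VUS,

$$h_k(t)=\{\Pr(T^{(1)}<T^{(2)}<T^{(3)}\mid T^{(k)}=t)-\mu\}/\theta_k,\qquad k=1,2,3.$$

Put $m=h^\top\rho$ and $a=h/\pi$.

On $\mathbb R^3$-valued functions of $X$, define

$$\langle f,g\rangle=\mathbb E(\pi f^\top Cg).$$

Functions that differ by a scalar function times $(1,1,1)^\top$ are identified. Let $S$ be the space of functions $(U^\top b_1,U^\top b_2,0)^\top$, and let $P$ be the orthogonal projection onto $S$. We write $\sigma^2$, with a subscript for the method, for the variance of the limit law of $\sqrt n(\hat\psi-\psi)$.

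We also consider local departures from (A3), as in Lumley [7]. These replace $\rho_k$ by probabilities proportional to $\rho_k\exp\{\delta_k(X)/\sqrt n\}$, with $\delta$ bounded, and leave the law of $(X,V)$ unchanged. Let $\psi_n$ be the corresponding value of the target.

The next proposition restates the usual linearization in this notation. It is proved in Appendix A.

**Proposition 3.1.** *Under (A1)–(A5), the FI, SPE and $\omega$-MSI estimators have influence function $m+Vf^\top\varepsilon$, so that $\sigma^2=\mathbb Em^2+\|f\|^2$. Here*

$$f_{\rm FI}=Pa,\qquad f_{\rm SPE}=a,\qquad f_\omega=\pi a+\omega s,$$

*where $s$ is the unique element of $S$ with*

$$\omega s-(1-\pi)a\ \perp\ S.\tag{3.1}$$

*Under a local departure, $\sqrt n(\hat\psi-\psi_n)\to\mathcal N(\langle f-a,\delta\rangle,\sigma^2)$ in distribution. Finally,*

$$\sigma^2_{\rm SPE}\le\sigma^2_{\rm IPW}\le\sigma^2_{\rm SPE}+\mathbb E\{(1/\pi-1)m^2\}.\tag{3.2}$$

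The worst local bias over $\|\delta\|\le1$ is thus $b=\|f-a\|$. Condition (3.1) says that $Pf_\omega=Pa$, so $\sigma^2_{\rm FI}\le\sigma^2_\omega$ for all weights.

Our lower bounds come from designs with two strata. They are constructed in Appendix B.

**Lemma 3.2.** *Let $\psi$ be one of the three TCFs or the VUS. For $j=0,1$, let $\pi_j\in(0,1)$ and $\omega_j,t_j,p_j>0$, with $p_0+p_1=1$. Put*

$$\zeta=\frac{\sum_jp_j(1-\pi_j)t_j}{\sum_jp_j\omega_jt_j^2}.$$

*There is a sequence of designs and cut points, with $A\in\{0,1\}$, $\pi=\pi_A$ and $\omega=\omega_A$, along which*

$$\frac{\sigma^2_\omega}{\sigma^2_{\rm SPE}}\to\sum_jp_j(\pi_j+\zeta\omega_jt_j)^2,\qquad \frac{\|s\|^2}{\sigma^2_{\rm SPE}}\to\zeta^2\sum_jp_jt_j^2,\qquad \frac{\sigma^2_{\rm IPW}}{\sigma^2_{\rm SPE}}\to1 .$$

*For a TCF, its value in $(0,1)$ and the slopes in (A3) may be prescribed.*

### 3.3 Worst-case efficiency

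Let $\mathcal K$ be a nonempty compact subset of $(0,1)\times(0,\infty)$, representing the possible values of $(\pi,\omega)$. Define

$$L(\nu;\pi,\omega)=\frac{\{\omega-\nu(1-\pi)\}^2}{\omega(2\nu-\omega)}\qquad(\nu>\omega/2),$$

with $L=+\infty$ for $\nu\le\omega/2$, and put

$$\kappa(\mathcal K)=1+\inf_{\nu}\ \sup_{(\pi,\omega)\in\mathcal K}L(\nu;\pi,\omega).\tag{3.3}$$

As a function of $\nu$, $L$ is convex. It vanishes only at $\nu=\omega/(1-\pi)$, and tends to infinity as $\nu\downarrow\omega/2$ and as $\nu\to\infty$.

**Theorem 3.3.**

*(a) If $(\pi,\omega)\in\mathcal K$ almost surely, then $\sigma^2_\omega\le\kappa(\mathcal K)\,\sigma^2_{\rm SPE}$ for every target.*

*(b) Let $\psi$ be one of the three TCFs or the VUS. The supremum of $\sigma^2_\omega/\sigma^2_{\rm SPE}$ over all designs, cut points and weights with $(\pi,\omega)\in\mathcal K$ equals $\kappa(\mathcal K)$. So does the supremum of $\sigma^2_\omega/\sigma^2_{\rm IPW}$. For a TCF, this remains true with its value in $(0,1)$ and the slopes in (A3) prescribed.*

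*Proof.* (a) We attach a multiplier to the constraint (3.1), as in the S-procedure [10]. Fix $\nu$ with $2\nu>\omega$ on $\mathcal K$, and let

$$t=\frac{\pi\omega+\nu(1-\pi)}{\omega(2\nu-\omega)}>0.\tag{3.4}$$

For real numbers $a$ and $s$, comparing coefficients gives

$$(\pi a+\omega s)^2-2\nu s\{\omega s-(1-\pi)a\}=(1+L)a^2-\omega(2\nu-\omega)(s-ta)^2.\tag{3.5}$$

The identity also holds for vectors, with products taken in the bilinear form $C$. Apply it to the functions $a$ and $s$ of Proposition 3.1, multiply by $\pi$ and take expectations. The second term on the left vanishes by (3.1). Hence $\|f_\omega\|^2\le(1+\sup_{\mathcal K}L)\|a\|^2$. Add $\mathbb Em^2$ and take the infimum over $\nu$.

(b) The upper bounds follow from (a) and (3.2). If $\kappa=1$, the lower bound follows from Lemma 3.2 with two identical strata. Otherwise, fix $0<L_*<\kappa-1$.

The sets $\{\nu:L(\nu;\pi,\omega)\le L_*\}$, for $(\pi,\omega)\in\mathcal K$, are nonempty compact intervals with empty intersection. Therefore two of them are disjoint. Call the corresponding points $(\pi_j,\omega_j)$, $j=0,1$, and let $r_j=\omega_j/(1-\pi_j)$. Each interval contains its own $r_j$, so $r_0\ne r_1$.

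By continuity, there is a $\nu$ strictly between $r_0$ and $r_1$ at which the two functions $L(\cdot\,;\pi_j,\omega_j)$ have a common finite value $L'$. Since the intervals are disjoint, $L'>L_*$. Define $t_j$ by (3.4). The numbers

$$\omega_jt_j-(1-\pi_j)=\frac{\omega_j-\nu(1-\pi_j)}{2\nu-\omega_j},\qquad j=0,1,$$

have opposite signs. So we can choose $p_0,p_1>0$ with

$$\sum_jp_jt_j\{\omega_jt_j-(1-\pi_j)\}=0,$$

which means that $\zeta=1$. Averaging (3.5) with $a=1$ and $s=t_j$ gives $\sum_jp_j(\pi_j+\omega_jt_j)^2=1+L'$. By Lemma 3.2, both suprema exceed $1+L_*$. Let $L_*\uparrow\kappa-1$. ∎

**Corollary 3.4.** *Let $\pi$ range over $[\alpha,\beta]$, where $0<\alpha<\beta<1$.*

*(i) For ordinary MSI,*

$$\kappa=1+\frac{(\beta-\alpha)^2}{4-(\alpha+\beta)^2}<\frac43,$$

*and $\kappa\to4/3$ as $(\alpha,\beta)\to(0,1)$.*

*(ii) For $\omega=1/\pi$ or $\omega=(1-\pi)/\pi$, $\kappa\to\infty$ as $\alpha\to0$ with $\beta$ fixed.*

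*(iii) If $0<r_-\le\omega/(1-\pi)\le r_+$, then $\kappa\le(r_-+r_+)^2/(4r_-r_+)$.*

*Proof.* (i) Let $\gamma=(\alpha+\beta)/2$. At $\nu=1/(1-\gamma)$ we have $L=(\pi-\gamma)^2/(1-\gamma^2)$, which is largest at both endpoints. Increasing $\nu$ increases $L$ at $\pi=\alpha$, and decreasing $\nu$ increases $L$ at $\pi=\beta$. So this $\nu$ is optimal. The strict bound follows from $(\beta-\alpha)/2<\min(\gamma,1-\gamma)$.

(ii) The supremum in (3.3) is finite only if $2\nu$ exceeds the weight at $\pi=\alpha$. This forces $\nu\to\infty$, and then $L\to\infty$ at $\pi=\beta$.

(iii) Take $\nu=(r_-+r_+)/2$ and write $r=\omega/(1-\pi)$. Then

$$L=\frac{(1-\pi)(r-\nu)^2}{r\{2\nu-r(1-\pi)\}}\le\frac{(r-\nu)^2}{r(2\nu-r)}\le\frac{(r_+-r_-)^2}{4r_-r_+}.\qquad∎$$

Part (iii), whose constant is that of the Kantorovich inequality, shows that WMSI tolerates a wrong verification model. If the fitted value of $1-\pi$ is within a factor $1.2$ of the truth, the variance exceeds the efficiency bound $\sigma^2_{\rm SPE}$ by at most $3.4\%$.

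Part (a) of the theorem covers linear combinations. Hence the asymptotic covariance matrices of any finite set of estimated TCFs satisfy $\Xi_\omega\preceq\kappa\,\Xi_{\rm SPE}$.

The reversal is also easy to miss. If $(1-\pi)a\perp S$, then $s=0$ and $\|f_\omega\|\le\|a\|$. This condition amounts to at most six linear constraints. So $\Xi_{\rm SPE}-\Xi_\omega$ has at most six negative eigenvalues, however many cut points are used.

### 3.4 Efficiency and uniqueness of WMSI

Theorem 3.3 takes a worst case over designs. The next result holds at each fixed design.

**Theorem 3.5.**

*(a) For every design and every target,*

$$\sigma^2_{\rm FI}\le\sigma^2_{\rm WMSI},\qquad \sigma^2_{\rm WMSI}+b^2_{\rm WMSI}\le\sigma^2_{\rm SPE},\qquad b_{\rm WMSI}\le b_{\rm FI}.$$

*The last two inequalities are strict unless $\sigma^2_{\rm FI}=\sigma^2_{\rm SPE}$.*

*(b) Fix a design in which $\rho_1,\rho_2,\rho_3$ are linearly independent. If there is a covariate, suppose also that $1,T,A,T^2,TA$ are linearly independent. Unless $\omega/(1-\pi)$ is almost surely constant, some target has $\sigma^2_\omega>\sigma^2_{\rm SPE}$. If there is no covariate, this target can be taken to be a linear combination of finitely many TCFs.*

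*Proof.* (a) The first inequality was noted after Proposition 3.1. For $\omega=1-\pi$ we have

$$f=s+\pi(a-s),\qquad a-f=(1-\pi)(a-s)\perp S.$$

Therefore

$$\|a\|^2-\|f\|^2-\|a-f\|^2=2\langle f,a-f\rangle=2\langle\pi(a-s),(1-\pi)(a-s)\rangle\ge0 .$$

This is the second inequality. Equality requires $a=s\in S$, and then $\sigma^2_{\rm FI}=\sigma^2_{\rm SPE}$. The third inequality follows from the first two, because $\sigma^2_{\rm FI}+b^2_{\rm FI}=\sigma^2_{\rm SPE}$ by Pythagoras' theorem.

(b) Regard $f_\omega$ as a bounded linear function of an arbitrary $a$. For $a\in S$, (3.1) gives

$$\|f_\omega\|^2=\|a\|^2+\|f_\omega-a\|^2 .$$

Moreover, $f_\omega=a$ implies $qa\in S$, where $q=(1-\pi)/\omega$. Suppose this held both for $a=(1,0,0)^\top$ and for $a=(T,0,0)^\top$. Then $q$ and $qT$ would both be affine in $X$, and so $q$ would be constant. Hence some $a\in S$ has $\|f_\omega\|>\|a\|$.

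It remains to approximate $h=\pi a$ by the function $h$ of a target. Since the $\rho_k$ are linearly independent, there is a $g$ in their span with $\mathbb E(\rho_kg)=\mathbb E(\rho_kh_k)$ for all $k$. Subtracting $g$ from each component of $h$ changes nothing under our identification. We may thus assume that $\mathbb E(h_k\mid D_k=1)=0$ for all $k$.

Approximate each $h_k$ in $L^2$ by a step function $g_k$. Consider the target $\sum_k\theta_k\mathbb E(g_k\mid D_k=1)$, with the $\theta_k$ treated as fixed coefficients. Its function $h$ has components $g_k-\mathbb E(g_k\mid D_k=1)$, so the strict inequality persists for a close enough approximation. Without a covariate, this target is a linear combination of TCFs plus a constant. ∎

In particular, under the conditions of (b), ordinary MSI loses to SPE for some target whenever verification is not completely at random.

Lumley [7] showed that an efficient estimator such as FI keeps its advantage over SPE in limiting mean squared error for all local departures with $\|\delta\|\le1$, and can lose it beyond that radius. By (a), WMSI has the same guarantee. Beyond that radius, its worst-case limiting mean squared error is no larger than that of FI.

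### 3.5 Multiple imputation

We now allow any missing data pattern. Let $W$ be a complete record and $O$ the observed record, coarsened at random. Suppose that a correct, regular parametric imputation model has complete-data score $\ell(W)$. Put $\ell_O=\mathbb E(\ell\mid O)$ and $\mathcal I=\mathbb E(\ell_O\ell_O^\top)$, assumed nonsingular. For a complete-data estimator with influence function $\phi(W)$, put

$$\phi_O=\mathbb E(\phi\mid O),\qquad\lambda=\mathbb E\{(\phi-\phi_O)\ell\},\qquad z=\lambda^\top\mathcal I^{-1}\ell_O .$$

Under the usual regularity conditions, the average of this estimator over $M$ proper imputations has asymptotic variance

$$\sigma_M^2=\mathbb E(\phi_O+z)^2+M^{-1}\{\mathbb E(\phi-\phi_O)^2+\mathbb Ez^2\};\tag{3.6}$$

see [12], and [20] for missing responses. The theorem below is an inequality for the quantity (3.6).

The competitors are the influence functions $\chi(O)$ with $\mathbb E(\chi\mid W)=\phi$. They include those of all augmented IPW estimators, and the efficient influence function when the law of $W$ is unrestricted [11].

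**Theorem 3.6.** *Let $2\le M\le\infty$ and $u=\sqrt{1-1/M}$. Every square-integrable $\chi(O)$ with $\mathbb E(\chi\mid W)=\phi$ satisfies*

$$\mathbb E\chi^2\ge\Big\{1-\frac1{(1+u)^2}\Big\}\,\sigma_M^2 .$$

*For each $M$ the constant is best possible, even for a single TCF or the VUS in the setting of Section 2.*

*Proof.* Let $\xi=\chi-\phi$. Then $\mathbb E(\phi\xi)=0$, so $\mathbb E\chi^2=\mathbb E\phi^2+\mathbb E\xi^2$. Conditioning on $W$ and on $O$ gives

$$\mathbb E(\phi\ell)=\mathbb E(\chi\ell)=\mathbb E(\chi\ell_O),\qquad \mathbb E(\phi_O\ell)=\mathbb E(\phi\ell_O).$$

Hence $\lambda=\mathbb E(\xi\ell_O)$ and $\mathbb Ez^2=\mathbb E(z\xi)$. Since $\phi-\phi_O$ is orthogonal to all functions of $O$,

$$\sigma_M^2\le\mathbb E(\phi+z)^2+M^{-1}\mathbb Ez^2 .$$

Put $x=1/(u^2+2u)$ and $y=(1+u)x$. Then $y^2=x(1+x)$ and $2y-1=(1+1/M)x$. Expanding the last square below, and using only $\mathbb E(\phi\xi)=0$ and $\mathbb Ez^2=\mathbb E(z\xi)$, we get

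$$\mathbb E(\phi+z)^2+M^{-1}\mathbb Ez^2=(1+x)(\mathbb E\phi^2+\mathbb E\xi^2)-x^{-1}\mathbb E(z-y\xi-x\phi)^2 .\tag{3.7}$$

The inequality follows, because $1/(1+x)=1-(1+u)^{-2}$.

For sharpness, return to Section 2 and let $\chi$ be the influence function of SPE. There $\phi_O=m+Vh^\top\varepsilon$ and $z=Vs^\top\varepsilon$, with $s$ given by (3.1) for $\omega=1$. Thus

$$\sigma_M^2\ge\sigma^2_{\rm MSI}+\|s\|^2/M .$$

Since $M\ge2$, we have $u^2+u>1$, and so $y<1$. Choose $p_0,p_1>0$ with $p_0y(1-y)=p_1x^2$. Apply Lemma 3.2 with $\omega_j=1$ and $(t_0,t_1)=(y,x)$, and let $(\pi_0,\pi_1)\to(0,1)$. Then $\zeta\to1$, so the supremum of $\sigma_M^2/\sigma^2_{\rm SPE}$ is at least

$$p_0y^2+p_1(1+x)^2+(p_0y^2+p_1x^2)/M .$$

This equals $1+x$. Indeed, (3.7) applies on the two-point space with masses $p_0,p_1$ to $\phi=(0,1)$, $\xi=(1,0)$ and $z=(y,x)$, and its last term vanishes. ∎

The guaranteed efficiencies are about $0.657$, $0.721$ and $0.744$ for $M=2$, $5$ and $20$. The limit is $3/4$.

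## 4 An illustration

Let $D$ be independent of $X$, with $\theta_3=0.1$, and consider $\mathrm{TCF}_3$ at $c_2=0$. There are two strata.

- With probability $0.1$, $A=0$, $\pi=0.1$ and $T=\pm d$.
- With probability $0.9$, $A=1$, $\pi=0.9$ and $T=\pm1$.

The signs are equally likely. Continuity of $T$ is not needed in Proposition 3.1 for a TCF, and a small jitter of $T$ changes the results arbitrarily little.

Here $C$ is constant, so the scalar calculation of Appendix B is exact. It applies with $p_0=p_1=1/2$, $(t_0,t_1)=(0.1d,\,0.9)$, $\mathbb Em^2=1/4$ and $\|a\|^2=9/2$. Table 1 gives the results. By (3.2), $\sigma^2_{\rm IPW}\le5$ for every $d$.

**Table 1.** Asymptotic variance $\sigma^2$, with the squared worst-case local bias $b^2$ in parentheses.

| Method | $d=1$ | $d=3$ | $d=9$ |
|---|---|---|---|
| FI | 2.994 (1.756) | 3.850 (0.900) | 4.750 (0) |
| MSI | 2.994 (1.756) | 3.931 (1.521) | 5.470 (0.720) |
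| MSI with $\omega=(1-\pi)/\pi$ | 4.750 (0) | 5.371 (0.081) | 4.785 (0.035) |
| WMSI | 3.051 (1.181) | 4.075 (0.225) | 4.750 (0) |
| SPE | 4.750 (0) | 4.750 (0) | 4.750 (0) |

At $d=3$, MSI has both a larger variance and a larger worst-case bias than FI. At $d=9$, it is the least efficient of the four original methods, with a variance $15\%$ above that of SPE.

The loss to SPE at $d=9$ does not depend on the test being uninformative or on the class being rare. In that case $\{\mathrm I(T\ge0)-1/2\}/\pi=T/1.8$, and $1/\pi$ is affine in $A$. So $a\in S$ and $h\notin S$, whatever the parameters in (A3). For all such parameters FI, WMSI and SPE are equally efficient, while the variance of MSI is larger by $\|h-Ph\|^2>0$.

## 5 Conclusions

Ordinary MSI is not always a compromise between FI and SPE, although its variance never exceeds that of SPE by more than one third. Fitting the disease model with weights $1-\hat\pi$ makes it a true compromise, in both variance and worst-case local bias. Up to scale, no other weights have this property for all targets.

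These are first-order asymptotic results, and we have run no simulations. WMSI is not doubly robust, and Table 1 shows that it does not always have a smaller variance than MSI. The designs that approach the worst case have a rare class and, for the VUS, an uninformative test. Smaller constants may hold under restrictions on the prevalences or on the VUS.

## Appendix A Asymptotic distribution results

We prove Proposition 3.1. Let $Z$ be the $3\times6$ matrix with rows $(U^\top,0)$, $(0,U^\top)$ and $0$. Its columns span $S$, and $\partial\rho/\partial\tau_\rho^\top=CZ$.

**Disease model.** The weighted log-likelihood is concave, and its limit is uniquely maximized at the true parameter. Hence $\hat\tau_\rho$ is consistent. The derivative of the score with respect to $\eta$ has mean zero, because $\mathbb E(V\varepsilon\mid X)=0$. A Taylor expansion gives

$$\hat\tau_\rho-\tau_\rho=H^{-1}\frac1n\sum_iV_i\omega_iZ_i^\top\varepsilon_i+o_p(n^{-1/2}),\qquad H=\mathbb E(\pi\omega Z^\top CZ).\tag{A.1}$$

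The matrix $H$ is positive definite, which also gives existence and uniqueness in (3.1).

**A common expansion.** Write $\tilde D_i=\tilde D_i(\hat\tau)$, where $\tau=(\tau_\rho,\tau_\pi)$. For every method, $\tilde D_i(\cdot)$ and its first two derivatives are bounded near the true $\tau$, and $\mathbb E\{\tilde D_i(\tau)\mid X_i\}=\rho(X_i)$. We claim that

$$\hat\psi-\psi=\frac1n\sum_ih(X_i)^\top\tilde D_i(\tau)+\mathbb E\Big(h^\top\frac{\partial\tilde D}{\partial\tau^\top}\Big)(\hat\tau-\tau)+o_p(n^{-1/2}).\tag{A.2}$$

For a class-conditional probability, this is a Taylor expansion of the first ratio in (2.2).

For the VUS, $\hat\mu-\mu$ is a ratio of U-statistics whose denominator tends to $\theta_1\theta_2\theta_3$. The numerator has kernel

$$\{\mathrm I(T_i<T_j<T_l)-\mu\}\tilde D_{1i}\tilde D_{2j}\tilde D_{3l}.$$

At the true $\tau$ it has mean zero, and its Hájek projection is $\theta_1\theta_2\theta_3$ times the first term of (A.2); see [18, Chapter 12]. By the product rule and the law of large numbers, its gradient tends to $\theta_1\theta_2\theta_3$ times the expectation in (A.2). Its second derivatives are bounded. This proves (A.2).

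**FI, MSI and SPE.** For (2.1), the summand in (A.2) is $m+Vwh^\top\varepsilon$. The expected derivative in $\tau_\pi$ is zero, and that in $\tau_\rho$ is

$$v^\top=\mathbb E\{(1-\pi w)h^\top CZ\}.$$

Substituting (A.1) gives $f=wh+\omega s$ with $s=ZH^{-1}v$. This $s$ satisfies $\omega s-(1-\pi w)a\perp S$. The three formulas are the cases $(w,\omega)=(0,1)$, $w=1/\pi$ and $w=1$. The variance formula holds because $\mathbb E(Vf^\top\varepsilon\mid X)=0$.

**IPW.** The summand in (A.2) is

$$V\phi/\pi=(m+Va^\top\varepsilon)+(V/\pi-1)m .$$

The expected derivative in $\tau_\pi$ is $-\mathbb E\{(1-\pi)mU^\top\}$. So estimating $\pi$ subtracts from $(V/\pi-1)m$ its projection on the score $(V-\pi)U$. What remains of that term is uncorrelated with $m+Va^\top\varepsilon$, and has variance at most $\mathbb E\{(1/\pi-1)m^2\}$. This gives (3.2).

**Local departures.** The log-likelihood ratio is

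$$n^{-1/2}\sum_iV_i\delta_i^\top\varepsilon_i-\|\delta\|^2/2+o_p(1).$$

By Le Cam's third lemma [18, Chapter 6], the limit law of $\sqrt n(\hat\psi-\psi)$ is shifted by $\langle f,\delta\rangle$. The class probabilities change by $n^{-1/2}C\delta+O(n^{-1})$, so $\sqrt n(\psi_n-\psi)\to\mathbb E(h^\top C\delta)=\langle a,\delta\rangle$. Subtracting completes the proof. ∎

## Appendix B Least favourable designs

We prove Lemma 3.2. Let $k$ be the class of the TCF concerned, and let $k=3$ for the VUS. Label the strata so that $t_0/\pi_0\ge t_1/\pi_1$.

**The law of $X$ in class $k$.** Let $R$ be uniform on $(0,1)$. Define

$$g(R)=\mathrm I(R\ge r_*)-(1-r_*)\ \ \text{for a TCF},\qquad g(R)=R^2/2-1/6\ \ \text{for the VUS},$$

where $r_*\in(0,1)$ is arbitrary. In both cases $g$ is nondecreasing, has mean zero and changes sign once.

The intervals on which $g$ integrates to zero form a continuous family, growing from the point of sign change to $(0,1)$. Let $A=1$ when $R$ lies in one such interval, and $A=0$ otherwise. Then $\mathbb E(g\mid A)=0$. By continuity, the interval can be chosen so that

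$$\mathbb E\{\mathrm I(A=j)\,g^2/\pi_A\}=p_j\,\mathbb E(g^2/\pi_A),\qquad j=0,1.$$

Set $T=t_A\,g(R)/\pi_A$, and let $F$ be the law of $X=(T,A)$.

For the VUS, our labelling makes $T$ a strictly increasing function of $R$. For a TCF, $T\ge0$ exactly when $R\ge r_*$. We use the cut point $0$, and for $\mathrm{TCF}_2$ we place $c_2$ above the support. The TCF then equals $r_*$ or $1-r_*$.

**A scalar problem.** Consider (3.1) for scalar functions in $L^2(\pi\,dF)$, with $S=\operatorname{span}(1,T,A)$ and $a=g/\pi$. Here $T=t_Aa$.

Every function of the form $g\cdot q(A)$ is orthogonal to $1$ and to $A$. So the solution is a multiple of $T$, and orthogonality to $T$ gives $s=\zeta T$. Therefore

$$\frac{\|f_\omega\|^2}{\|a\|^2}=\sum_jp_j(\pi_j+\zeta\omega_jt_j)^2,\qquad\frac{\|s\|^2}{\|a\|^2}=\zeta^2\sum_jp_jt_j^2 .\tag{B.1}$$

For a TCF, we make $T$ continuous by adding a small positive multiple of $R-r_*$. This preserves its sign. It changes (B.1) arbitrarily little, since the Gram matrix of $1,T,A$ is nonsingular.

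**The three-class design.** Give class $k$ prevalence $\theta$ and law $F$. Give each other class prevalence $(1-\theta)/2$ and a law obtained from $F$ by an exponential tilt that is linear in $X$. Use the prescribed slopes for a TCF, and zero slopes for the VUS. Then (A3) holds. Assumption (A4) holds because $A$ is binary. As $\theta\to0$, $\rho_k=O(\theta)$ uniformly.

Let $e_1,e_2,e_3$ be the coordinate vectors. For a TCF, $h=\pm ge_k/\theta$. For the VUS, all classes have law $F$, so $h=ge_3/\theta+O(1)$. In both cases $m$ stays bounded.

Fix a class $l\ne k$. Under our identification, the components of $U$ multiplied by $e_k/\sqrt\theta$ and by $e_l$ form a basis of $S$. For bounded scalar functions $q$ and $q'$,

$$\Big\langle \frac{qe_k}{\sqrt\theta},\frac{q'e_k}{\sqrt\theta}\Big\rangle=\mathbb E_F\{\pi(1-\rho_k)qq'\}\to\mathbb E_F(\pi qq'),$$

$$\Big\langle \frac{qe_k}{\sqrt\theta},q'e_l\Big\rangle=-\sqrt\theta\,\mathbb E_F(\pi\rho_lqq')\to0 .$$

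Also, $\langle qe_l,q'e_l\rangle$ converges to an inner product equivalent to that of $L^2(F)$.

Apply (3.1) to $\sqrt\theta\,a$ in this basis. The matrix of the linear system tends to a nonsingular block diagonal matrix. The first block of the system tends to the scalar problem above, up to the sign of $a$. The right-hand side of the second block tends to zero. For the VUS, the $O(1)$ remainder in $h$ contributes nothing after multiplication by $\sqrt\theta$.

Hence $\theta\|a\|^2$, $\theta\|f_\omega\|^2$ and $\theta\|s\|^2$ converge to their scalar counterparts. The terms $\mathbb Em^2$ and $\mathbb E\{(1/\pi-1)m^2\}$ are $O(1)$, and so are negligible against $\|a\|^2$. The lemma follows from (B.1) and (3.2), on letting first $\theta$ and then the jitter tend to zero. ∎

## References

[1] Alonzo, T. A. and Pepe, M. S. (2005). Assessing accuracy of a continuous screening test in the presence of verification bias. *J. R. Stat. Soc. C* 54, 173–190.

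[2] Chambers, R. L., Dorfman, A. H. and Hall, P. (1992). Properties of estimators of the finite population distribution function. *Biometrika* 79, 577–582.

[3] Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

[4] Kang, J. D. Y. and Schafer, J. L. (2007). Demystifying double robustness. *Statist. Sci.* 22, 523–539.

[5] Kim, J. K. and Haziza, D. (2014). Doubly robust inference with missing data in survey sampling. *Statist. Sinica* 24, 375–394.

[6] Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113, 390–400.

[7] Lumley, T. (2017). Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.

[8] Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* 9, 538–558.

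[9] Müller, U. U., Schick, A. and Wefelmeyer, W. (2006). Imputing responses that are not missing. In *Probability, Statistics and Modelling in Public Health*. Springer.

[10] Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma. *SIAM Rev.* 49, 371–418.

[11] Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

[12] Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* 87, 113–124.

[13] Shannon, L., Liu, S. and Reluga, K. (2026). Distribution shift in missing data imputation: a risk-based perspective and importance-weighted correction under MAR. arXiv:2602.06713.

[14] Tan, Z. (2007). Comment: Understanding OR, PS and DR. *Statist. Sci.* 22, 560–568.

[15] To Duc, K., Chiogna, M. and Adimari, G. (2015). Bias-corrected methods for estimating the receiver operating characteristic surface of continuous diagnostic tests. arXiv:1510.03225.

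[16] To Duc, K., Chiogna, M. and Adimari, G. (2016). Nonparametric estimation of ROC surfaces under verification bias. arXiv:1604.04656.

[17] To Duc, K., Chiogna, M. and Adimari, G. (2016). Estimation of the volume under the ROC surface in presence of nonignorable verification bias. arXiv:1610.08805.

[18] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[19] Xie, X. and Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective. *Statist. Sinica* 27, 1485–1545.

[20] Yang, S. and Kim, J. K. (2016). A note on multiple imputation for method of moments estimation. *Biometrika* 103, 244–251.

[21] Zhu, R. and Ghosal, S. (2018). Bayesian ROC surface estimation under verification bias. arXiv:1803.06735.
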